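# Order barriers for the exact and inexact penalization of incompressible Bingham and Stokes flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Stokes flow and Huber-regularized Bingham flow, with fixed regularization parameter, in a square or a cube. The velocity is approximated by continuous Lagrange elements of degree $k$, and incompressibility is imposed through an exactly integrated penalty term. For $k=1,2$ and smooth solutions, we show that the worst-case $H^1$ order of the exact $L^1$ penalization over quasi-uniform meshes is $k/2$. For $k=1,2$, and for $k=3$ in the plane, no penalty $\int\varphi(\operatorname{div}v)$ with $\varphi$ convex and even has worst-case order above $2k/3$, even if $\varphi$ depends on the mesh and on the solution. The quadratic penalization attains this order under a regularity condition on the pressure, which for $k\le2$ holds for all smooth pressures. For $k=2$ on the standard uniform mesh, the sharp orders are $1$ for the exact penalization and $3/2$ for the best convex even penalty. All lower bounds hold for one fixed smooth flow.

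## 1. Introduction

A finite element code for an incompressible fluid can rely on velocity and pressure spaces designed for the constraint $\operatorname{div}u=0$. Alternatively, it can keep ordinary Lagrange elements and penalize the divergence in the energy. The quadratic penalty, with a parameter tied to the mesh size, was analyzed by Falk [6] and by Falk and King [7], following work of Babuška [1] on boundary conditions. Its error bounds are of reduced order, and extrapolation is used in [6, 7] to improve them.

González-Andrade, López-Ordóñez and Merino [11] proposed the penalty $\sigma\|\operatorname{div}u\|_{L^1}$ for regularized Bingham flow. It is exact: if the pressure is bounded, a finite $\sigma$ reproduces the incompressible solution. They discretize with continuous piecewise quadratics in two and three dimensions, and report much smaller divergences than with the quadratic penalty. They do not study the discretization error. Since an exact penalty commits no modelling error, one may hope that it, or some other nonlinear penalty, restores the full order of the elements.

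The closest lower bounds that we know concern the constrained limit. De Boor and Höllig [3] showed that $C^1$ cubics, and hence divergence-free quadratics, lose one order on the uniform planar mesh. Babuška and Suri [2] determined the corresponding locking in plane elasticity, where the error is measured for the worst Lamé parameter. See also [14], and [8] for computed inf-sup constants in two and three dimensions. Recent estimates for the distance between the penalized and constrained discrete solutions are given in [9]. These results do not bound from below the error for the *best* penalty. Indeed, a well-chosen penalty can be more accurate than the constrained limit.

In this paper we prove such bounds and show that they are attained. The resulting worst-case $H^1$ orders for smooth solutions are as follows.

| Degree and meshes | Exact $L^1$ penalty | Best convex even penalty | Interpolation |
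|---|---|---|---|
| $k=1$, quasi-uniform | $1/2$ | $2/3$ | $1$ |
| $k=2$, quasi-uniform | $1$ | $4/3$ | $2$ |
| $k=2$, uniform | $1$ | $3/2$ | $2$ |
| $k=3$, quasi-uniform, planar | between $3/2$ and $2$ | $2$ | $3$ |

The first three rows hold in dimensions two and three. In the last row, attainment of order $2$ uses condition (5) below on the pressure. The best order is always reached by the quadratic penalty. Thus, for the elements of [11] on the uniform mesh, the exact penalization is asymptotically less accurate than the inexact one, however $\sigma$ is chosen. The lower bounds are our main contribution. The upper bound of order $2k/3$ is a classical balancing argument in the spirit of [1, 6, 7], and we include it for completeness.

The mechanism is the following. On the meshes considered, an accurate velocity has a divergence that oscillates at the mesh scale with size $h^k$. The penalty must also generate a pressure of size one from a small divergence, so its derivative is steep on average. The oscillations then create a spurious pressure, which pollutes the velocity.

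Section 2 states the discrete problems, and Section 3 contains the upper bounds. Section 4 introduces the test flow and the meshes. Section 5 studies the discrete pressure, and Section 6 proves the lower bounds. One construction is deferred to the Appendix.

### 1.1. Preliminaries

Throughout, $\Omega=(-1,1)^n$ with $n\in\{2,3\}$. We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ product, $\mathcal E$ for the symmetric gradient, and $\|v\|=\|\nabla v\|_{L^2}$. On $\mathbf H^1_0=H_0^1(\Omega)^n$ we have $\|\operatorname{div}v\|_{L^2}\le\|v\|$. The constants in $\lesssim$ and $O(\cdot)$ may depend on $n$, $k$, the material parameters, the exact solution and the shape regularity. They do not depend on the mesh parameters or on the penalty.

For a shape-regular simplicial mesh of size comparable to $h\le1$, $V_h\subset\mathbf H^1_0$ denotes the continuous piecewise polynomial fields of degree at most $k$. For $h=2^{-j}$, the *uniform mesh* $\mathcal K_h$ is the Freudenthal triangulation, cut out by the hyperplanes $x_i\in h\mathbb Z$ and $x_i-x_l\in h\mathbb Z$. Its Lagrange interpolation operator of degree $k$ is $I_h$. The hat function $\lambda_a$ at a vertex $a$ is even about $a$ and has integral $h^n$.

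We use four known facts.

**(F1)** On a bounded Lipschitz domain $D$, every $c\in L^2(D)$ of mean zero equals $\operatorname{div}Z$ for some $Z\in H_0^1(D)^n$ with $\|\nabla Z\|_{L^2}\le C_D\|c\|_{L^2}$. The constant is invariant under translations and dilations of $D$. If $c\in W_0^{1,s}(D)$ has mean zero, $1<s<\infty$, there is a solution in $W^{2,s}_0(D)^n$ [10, Sec. III.3].

**(F2)** The Scott–Zhang projection $S:\mathbf H_0^1\to V_h$ is local. It satisfies $\|v-Sv\|+h^{-1}\|v-Sv\|_{L^2}\lesssim h^r\|v\|_{H^{1+r}}$ for $0\le r\le k$ [16].

**(F3)** Split a simplex $T$ into $n+1$ simplices at its barycenter. Every piecewise polynomial $c$ of degree at most $k-1$ and mean zero on $T$ is the divergence of a continuous piecewise polynomial field $y$ of degree at most $k$, vanishing on $\partial T$, with $\|\nabla y\|_{L^2(T)}\lesssim\|c\|_{L^2(T)}$ [12, Theorem 3.1].

**(F4)** If $n=2$, $\psi\in C_c^\infty(\Omega)$ and $h$ is small, there is a $C^2$ piecewise quartic $\psi_h$ on $\mathcal K_h$, compactly supported in $\Omega$, with $\|\psi-\psi_h\|_{H^2}\lesssim h^2$. It is given by quasi-interpolation with the three-direction quartic box spline, whose translates reproduce cubics [4, Ch. III].

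## 2. The constrained problem and its discrete penalization

As in [11], for $\mu,g,\beta>0$ let
$$
J(v)=\mu\int_\Omega|\mathcal Ev|^2+\int_\Omega\Psi(\mathcal Ev)-(f,v),\qquad
\Psi(A)=\begin{cases}\frac\beta2|A|^2,&|A|<g/\beta,\\ g|A|-\frac{g^2}{2\beta},&|A|\ge g/\beta.\end{cases}
$$
We also allow $\Psi=0$, which is Stokes flow. The map $\Psi'$ is monotone and $\beta$-Lipschitz. Hence, by Korn's inequality and with $L=2\mu+\beta$,
$$
\langle J'(v)-J'(w),v-w\rangle\ge\mu\|v-w\|^2,\qquad
|\langle J'(v)-J'(w),y\rangle|\le L\|v-w\|\|y\|.\tag{1}
$$
Let $u$ minimize $J$ among the divergence-free fields in $\mathbf H^1_0$. Let $p$ be the pressure with mean zero, and put $q=-p$. Then
$$
\langle J'(u),v\rangle+(q,\operatorname{div}v)=0\qquad\forall v\in\mathbf H_0^1.\tag{2}
$$

A *penalty* is a convex even function $\varphi:\mathbb R\to\mathbb R$. It may depend on the mesh and on the data in any way. The discrete velocity $u_h$ is the unique solution of
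$$
\min_{v\in V_h}\ J(v)+\int_\Omega\varphi(\operatorname{div}v)\,dx.\tag{3}
$$
The exact penalization (EP) is $\varphi(t)=\sigma|t|$, and the quadratic penalization (QP) is $\varphi(t)=\nu t^2/2$. We write
$$
d=\operatorname{div}u_h,\qquad \delta=\|u-u_h\|.
$$
There is a multiplier $\zeta\in L^\infty(\Omega)$ such that
$$
\zeta\in\partial\varphi(d)\ \text{ a.e.},\qquad
\langle J'(u_h),v\rangle+(\zeta,\operatorname{div}v)=0\quad\forall v\in V_h.\tag{4}
$$
To see this, continue $\varphi$ affinely outside an interval that contains the closure of the range of $d$ in its interior. Then $u_h$ remains a local, and therefore global, minimizer. The penalty term is now continuous on $L^2$, and subdifferential calculus [5] gives (4).

**Remark 1.** By (2), $u$ minimizes $J+\sigma\|\operatorname{div}\cdot\|_{L^1}$ on $\mathbf H^1_0$ exactly when $|q-c|\le\sigma$ for some constant $c$. The threshold for exactness is thus $\sigma_*=\inf_c\|p-c\|_{L^\infty}$. In particular, [11, Theorem 1] requires a bounded pressure. Our test flow has one.

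## 3. Error estimates for the Exact Penalization

The exact penalization converges on any shape-regular family of meshes, without an inf-sup condition.

**Theorem 1.** *Let $k\ge1$, $u\in H^{k+1}(\Omega)^n$, $p\in L^\infty(\Omega)$ and $\sigma\ge\sigma_*$. Then the solution of (EP) satisfies*
$$
\|u-u_h\|^2+(\sigma-\sigma_*)\|\operatorname{div}u_h\|_{L^1}\lesssim(1+\sigma)h^k .
$$

*Proof.* Let $v=Su$ and $y=u_h-v$. Optimality gives $\langle J'(u_h),y\rangle\le\sigma\|\operatorname{div}v\|_{L^1}-\sigma\|d\|_{L^1}$. Since $\operatorname{div}y$ has mean zero, (2) gives $\langle J'(u),y\rangle\ge-\sigma_*(\|d\|_{L^1}+\|\operatorname{div}v\|_{L^1})$. Subtracting and using (1),
$$
\mu\|y\|^2+(\sigma-\sigma_*)\|d\|_{L^1}\le L\|u-v\|\|y\|+2\sigma\|\operatorname{div}v\|_{L^1}.
$$
Both $\|u-v\|$ and $\|\operatorname{div}v\|_{L^1}$ are $O(h^k)$, and Young's inequality finishes the proof. ∎

### 3.1. Quadratic Penalization

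For comparison we estimate the error of (QP), under the condition
$$
q=\operatorname{div}z\quad\text{for some }z\in\mathbf H_0^1\cap H^{1+r}(\Omega)^n.\tag{5}
$$

**Remark 2.** If $p\in C^2(\overline\Omega)$, then (5) holds for every $r<1$. Put $\gamma_i=1-x_i^2$ and $Z_i=-\frac12x_i\gamma_i^{-1}/\sum_j\gamma_j^{-2}$. The field $Z$ is Lipschitz, vanishes on $\partial\Omega$, and has divergence $1$ on the open faces. Its second derivatives are bounded by a constant over the distance to the boundary faces of codimension two. Hence $Z\in W^{2,s}$ for $1<s<2$, and $q-\operatorname{div}(qZ)\in W^{1,s}_0$ has mean zero. Now use (F1) and the embedding $W^{2,s}\subset H^{1+r}$ for $s$ close to $2$.

**Theorem 2.** *Let $u_h$ solve (QP).*

*(a) Let $k\ge1$, $u\in H^{k+1}(\Omega)^n$, and assume (5) with $r=k/3$. If $\nu=h^{-2k/3}$, then $\|u-u_h\|\lesssim h^{2k/3}$.*

*(b) Let $k=2$, $u\in C^\infty(\overline\Omega)^n$, and assume (5) with $r=3/4$. If the mesh is $\mathcal K_h$ and $\nu=h^{-3/2}$, then $\|u-u_h\|\lesssim h^{3/2}$.*

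*Proof.* For $\xi\in L^2$ let $\|\xi\|_*=\sup_{0\ne y\in V_h}(\xi,\operatorname{div}y)/\|y\|$. Given $v\in V_h$, test (2) and (4) with $y=u_h-v$. This gives
$$
\mu\|y\|^2+\nu\|\operatorname{div}y\|_{L^2}^2\le\big(L\|u-v\|+\|\xi\|_*\big)\|y\|+\|\nu\operatorname{div}v-q-\xi\|_{L^2}\|\operatorname{div}y\|_{L^2}.
$$
Taking $v=v_0+\nu^{-1}Sz$ with $v_0\in V_h$, we obtain
$$
\delta\lesssim\|u-v_0\|+\nu^{-1}+\nu^{-1/2}h^r+\nu^{-1/2}\|\nu\operatorname{div}v_0-\xi\|_{L^2}+\|\xi\|_*.\tag{6}
$$
Part (a) follows with $v_0=Su$ and $\xi=0$.

For (b), Taylor expansion on each simplex gives a finite sum
$$
\operatorname{div}I_hu(x)=h^2\sum_i\alpha_i(x)G_i(x/h)+O(h^3).
$$
The $\alpha_i$ are constant multiples of third derivatives of components of $u$. Each $G_i$ is the divergence of the interpolation error, on the unit mesh, of a cubic monomial field. That error is continuous and $\mathbb Z^n$-periodic, because quadratics are reproduced. So $G_i$ is periodic with mean zero.

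Let $\mathcal X$ be the space of periodic continuous piecewise quadratic fields on the unit mesh. Write $G_i=\operatorname{div}X_i+N_i$, where $X_i\in\mathcal X$ and $N_i\perp\operatorname{div}\mathcal X$ in $L^2((0,1)^n)$. Each $N_i$ is bounded and has mean zero. Set
$$
v_0=I_hu-h^3I_h^0\sum_i\alpha_iX_i(\cdot/h),\qquad \xi=\nu h^2\sum_i\alpha_iN_i(\cdot/h),
$$
where $I_h^0$ is interpolation with the boundary values set to zero. Then $\|u-v_0\|\lesssim h^2$. The difference $\operatorname{div}v_0-\xi/\nu$ is $O(h^2)$ on simplices touching $\partial\Omega$ and $O(h^3)$ elsewhere. Its $L^2$ norm is therefore $O(h^{5/2})$.

It remains to bound $\|\xi\|_*$. Let $y\in V_h$, $\alpha=\alpha_i$ and $N=N_i(\cdot/h)$. Extend $I_h(\alpha y)$ by zero and sum its translates over $h\mathbb Z^n$. After rescaling, the sum lies in $\mathcal X$. Hence $(N,\operatorname{div}I_h(\alpha y))=0$, and
$$
(\alpha N,\operatorname{div}y)=\big(N,\operatorname{div}(\alpha y-I_h(\alpha y))\big)-(N,\nabla\alpha\cdot y).
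$$
The first term is $O(h\|y\|)$, because $h^2|\alpha y|_{H^3(T)}\lesssim h^2\|y\|_{H^2(T)}\lesssim h\|y\|_{H^1(T)}$ on each simplex. So is the second, by Poincaré's inequality, since $N$ has mean zero on each mesh cube. Thus $\|\xi\|_*\lesssim\nu h^3$, and (6) gives
$$
\delta\lesssim h^2+\nu^{-1}+\nu^{-1/2}h^{3/4}+\nu^{1/2}h^{5/2}+\nu h^3\lesssim h^{3/2}.\qquad∎
$$

## 4. A test flow and two families of meshes

Fix a nonzero $\psi\in C_c^\infty((-\frac18,\frac18)^n)$ with $\psi(-x)=-\psi(x)$. Fix also $\chi\in C_c^\infty(\Omega)$, even in each variable and equal to $1$ on $[-\frac78,\frac78]^n$. The *test flow* is
$$
u=(\partial_2\psi,-\partial_1\psi,0),\qquad q=x_1\chi,\qquad f=-\operatorname{div}\big(2\mu\mathcal Eu+\Psi'(\mathcal Eu)\big)-\nabla q,\tag{7}
$$
with the third component omitted if $n=2$. It satisfies (2). It also satisfies (5) for every $r$, with $z=e_1\int_{-1}^{x_1}q\,dx_1$. The force is bounded and $f(-x)=f(x)$. It belongs to $C_c^\infty$ if $\Psi=0$, or if $\psi$ is scaled so that $\beta|\mathcal Eu|\le g$. From now on the data are those of (7).

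### 4.1. The meshes

Let $h\ll\ell\ll1$ be powers of two. Divide $\Omega$ into cubes $Q$ of side $\ell$, and call the concentric cube of side $\ell/2$ the *core* of $Q$. The *patterned mesh* $\mathcal T_{h,\ell}$ keeps the simplices of $\mathcal K_h$ that lie in the cores. It refines the others in the manner of Worsey and Farin [17]. With $x_T$ the barycenter of $T$, the rule is:

- a face $F$ shared by two simplices $T,T'$ outside the cores is split into $n$ pieces at $x_F=(x_T+x_{T'})/2$;
- each simplex $T$ outside the cores is replaced by the cones from $x_T$ over its faces, or over their pieces.

List the vertices $v_0,\dots,v_n$ of $T$ in increasing order. The neighbour opposite $v_j$ arises by replacing $v_j$ with $v_{j-1}+v_{j+1}-v_j$, indices modulo $n+1$. Hence $x_F$ is interior to $F$. Only finitely many shapes occur, so the meshes $\mathcal T_{h,\ell}$ are quasi-uniform with constants independent of $h$ and $\ell$. Like $\mathcal K_h$, they are conforming and invariant under $x\mapsto-x$.

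We treat two cases together.

- *Uniform case.* The mesh is $\mathcal K_h$, and either $k=2$, or $k=3$ and $n=2$. We set $\ell=1$ and assume that $h$ is small.
- *Patterned case.* The mesh is $\mathcal T_{h,\ell}$ and $k\in\{1,2\}$. We assume that $\ell$ and $h/\ell$ are small.

The required smallness never depends on $\varphi$. In both cases put
$$
\eta=h^{k-1}\ell .
$$

We also need averaging weights $\rho_a$, indexed by points $a$ of a grid of step $H$.

- If $k\ge2$, let $a$ run over the interior vertices of $\mathcal K_h$, with $\rho_a=\lambda_a$ and $H=h$.
- If $k=1$, let $a$ run over the centers of the cubes $Q$, with $\rho_a=\mathbf 1_Q$ and $H=\ell$.

In either case $\rho_a\ge0$, $\int\rho_a=H^n$, $\sum_a\rho_a\le1$ and $H^2\le\eta$.

**Lemma 1.** *(a) There is $w\in V_h$ with $\operatorname{div}w=0$ and $\|u-w\|\lesssim\eta$.*

*(b) If $\sum_ac_a=0$, there is $y\in V_h$ with $\operatorname{div}y=\sum_ac_a\rho_a$ and $\|y\|^2\lesssim H^n\sum_ac_a^2$.*

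The proof is given in the Appendix.

### 4.2. Oscillation of the discrete divergence

We now show that accuracy beyond $\eta$ forces the divergence to oscillate. The argument is a quantitative form of the telescoping obstruction found in the plane in [3, 2]. Let $\mathcal A=\{a:|a|_\infty\le\frac14\}$ and
$$
\operatorname{osc}(v)=\sum_{a\in\mathcal A}\ \min_{c\in\mathbb R}\int_\Omega\rho_a|\operatorname{div}v-c|\,dx .
$$

**Lemma 2.** *There is $c_0\in(0,1]$ such that every $v\in V_h$ with $\|u-v\|\le c_0\eta$ satisfies $\operatorname{osc}(v)\gtrsim h^k$.*

*Proof.* Let $\widehat T$ be the simplex with vertices $0,\ e_1,\ \dots,\ e_1+\dots+e_n$. Put $\partial_+=\partial_1+\partial_2$ and
$$
\Lambda_1=1,\qquad\Lambda_2=2\partial_1,\qquad\Lambda_3=3(\partial_1^2+\partial_1\partial_2+\partial_2^2).
$$
For $n=2$ we have
$$
\begin{aligned}
\Lambda_1\operatorname{div}v&=\partial_1v_1+\partial_2v_2,\\
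\Lambda_2\operatorname{div}v&=2\partial_1^2v_1+(\partial_+^2-\partial_1^2-\partial_2^2)v_2,\\
\Lambda_3\operatorname{div}v&=(2\partial_1^3-\partial_2^3+\partial_+^3)v_1+(2\partial_2^3-\partial_1^3+\partial_+^3)v_2 .
\end{aligned}
$$
For $n=3$, add $\partial_3v_3$ to the first line, and add
$$
2\partial_1\partial_3v_3=\big[(\partial_++\partial_3)^2-\partial_+^2-(\partial_2+\partial_3)^2+\partial_2^2\big]v_3
$$
to the second. In every case $\Lambda_k\operatorname{div}v=\sum_tB_t\cdot\partial_t^kv$, where $t$ runs over the edge vectors of $\widehat T$, $\partial_t=t\cdot\nabla$, and the $B_t$ are constant vectors.

Let $m$ be the midpoint of an edge of $\mathcal K_h$ parallel to $e_1$. Both $T_m^\pm=m\pm h(\widehat T-e_1/2)$ belong to $\mathcal K_h$. Their edges parallel to $t$ have midpoints $m\pm ho_t/2$, where $o_t\in\mathbb Z^n$ and
$$
o_{e_1}=0,\qquad o_{e_2}=e_1+e_2,\qquad o_{e_1+e_2}=e_2 .
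$$
If $T_m^\pm$ are not refined, define
$$
j_m(v)=\Lambda_k\operatorname{div}v\big|_{T_m^+}-\Lambda_k\operatorname{div}v\big|_{T_m^-}
=\sum_tB_t\cdot\Big[\partial_t^kv\big(m+\tfrac h2o_t\big)-\partial_t^kv\big(m-\tfrac h2o_t\big)\Big].\tag{8}
$$
Each derivative on the right is taken along an edge. Since $v$ is continuous, it does not depend on the simplex from which it is computed.

For $v=I_hu$ these derivatives are centered difference quotients of $u$, accurate to $O(h^2)$. Hence $j_m(I_hu)=hP(m)+O(h^2)$, where insertion of (7) gives
$$
P=\sum_tB_t\cdot\partial_{o_t}\partial_t^ku=-\frac1k\,\Lambda_k\partial_1\partial_2\partial_+\psi .
$$
As $\psi\neq0$ has compact support, the Fourier transform shows that $P\not\equiv0$.

In the uniform case let $\theta=1$. In the patterned case let $0\le\theta\le1$ equal $1$ on the cubes of side $\ell/8$ concentric with the $Q$, vanish outside those of side $\ell/4$, and satisfy $|\nabla\theta|\lesssim1/\ell$. Put $A=\theta P$ and
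$$
\mathcal L(v)=h^{n+k-1}\sum_mA(m)\,j_m(v).
$$
Only unrefined simplices occur in this sum. We estimate $\mathcal L$ in three ways.

First, $|P|$ is bounded below on some ball, and $\theta(m)=1$ for a fixed fraction of the points $m$ in it. Therefore
$$
\mathcal L(I_hu)=h^k\Big(h^n\sum_m\theta(m)P(m)^2+O(h)\Big)\gtrsim h^k .
$$

Second, let $y\in V_h$ and sum (8) by parts. With $m'$ running over the midpoints of the edges parallel to $t$,
$$
\mathcal L(y)=h^{n+k-1}\sum_t\sum_{m'}B_t\cdot\partial_t^ky(m')\Big[A\big(m'-\tfrac h2o_t\big)-A\big(m'+\tfrac h2o_t\big)\Big].
$$
The bracket is $O(h/\ell)$. By scaling, $h^{n+k-1}|\partial_t^ky(m')|\lesssim\|\nabla y\|_{L^1(T)}$ for an unrefined simplex $T$ containing the edge. So $|\mathcal L(y)|\lesssim(h/\ell)\|y\|$.

Third, $j_m(v)$ is unchanged when a constant $c$ is subtracted from $\operatorname{div}v$. Equivalence of norms on polynomials gives
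$$
h^{n+k-1}|j_m(v)|\lesssim\int_{T_m^+\cup T_m^-}\rho_a|\operatorname{div}v-c|\,dx .
$$
Here $a=m-he_1/2$ if $k\ge2$, and $a$ is the center of the cube $Q$ containing $T_m^\pm$ if $k=1$. The simplices $T_m^\pm$ are all distinct, and $a\in\mathcal A$ whenever $A(m)\ne0$. Hence $|\mathcal L(v)|\lesssim\operatorname{osc}(v)$.

Combining the three estimates with $y=v-I_hu$, we find
$$
h^k\lesssim\operatorname{osc}(v)+\frac h\ell\big(\|u-v\|+h^k\big).
$$
Since $(h/\ell)\eta=h^k$, the last term can be absorbed when $c_0$ and $h/\ell$ are small. ∎

## 5. Recovering the pressure from the discrete multiplier

Problem (3) is invariant under $v(x)\mapsto v(-x)$. By uniqueness, $u_h$ is even and $d$ is odd. If $\zeta(x)$ satisfies (4), so does $-\zeta(-x)$, and so does their average. We therefore take $\zeta$ odd. From (1), (2) and (4),
$$
|(\zeta-q,\operatorname{div}v)|\le L\delta\|v\|\qquad\forall v\in V_h.\tag{9}
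$$
Let $d_a$, $\zeta_a$, $q_a$ be the means of $d$, $\zeta$, $q$ with respect to $H^{-n}\rho_a\,dx$. Note that $q_a=a_1$ when $|a|_\infty\le\frac34$. Define the local covariances
$$
\kappa_a=H^{-n}\int\rho_a\,\zeta\,(d-d_a)
=\frac{H^{-2n}}2\iint\rho_a(x)\rho_a(x')\big(\zeta(x)-\zeta(x')\big)\big(d(x)-d(x')\big)\,dx\,dx'.
$$
They are nonnegative because $\partial\varphi$ is monotone.

**Lemma 3.** *If $\delta\le\eta$, then*
$$
H^n\sum_a\big(d_a^2+(\zeta_a-q_a)^2\big)\lesssim\delta^2,\qquad H^n\sum_a\kappa_a\lesssim\delta\eta .
$$

*Proof.* Jensen's inequality gives $H^n\sum d_a^2\le\|d\|_{L^2}^2\le\delta^2$. By oddness, the numbers $c_a=\zeta_a-q_a$ sum to zero. Testing (9) with the field of Lemma 1(b) gives
$$
H^n\sum c_a^2\lesssim\delta\Big(H^n\sum c_a^2\Big)^{1/2}.
$$
This proves the first estimate.

Let $Kd=\sum d_a\rho_a$ and $Kq=\sum q_a\rho_a$. Since $\sum d_a=0$, Lemma 1(b) provides $y$ with $\operatorname{div}y=Kd$ and $\|y\|\lesssim\delta$. With $w$ from Lemma 1(a), the field $v=u_h-w-y$ satisfies $\operatorname{div}v=d-Kd$ and $\|v\|\lesssim\eta$. By (9),
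$$
(\zeta,d-Kd)\le(q,d-Kd)+C\delta\eta=(q-Kq,d)+C\delta\eta .
$$
If $k=1$, then $|q-Kq|\lesssim\ell=\eta$. If $k\ge2$, then $q_a=q(a)+O(h^2)$ and $q$ vanishes near $\partial\Omega$, so $|q-Kq|\lesssim h^2\le\eta$. The right-hand side is thus $O(\delta\eta)$.

Finally, $0\in\partial\varphi(0)$ implies $\zeta d\ge0$. Hence
$$
(\zeta,d-Kd)=H^n\sum_a\kappa_a+\int_\Omega\Big(1-\sum_a\rho_a\Big)\zeta d\,dx\ge H^n\sum_a\kappa_a.\qquad∎
$$

The next lemma expresses that an accurate penalty is steep: its slope passes from $-\frac12$ to $\frac12$ within an interval of length $O(\delta)$.

**Lemma 4.** *Let $\delta\le\eta$. Then $\zeta>\frac12$ on a set of positive measure. Moreover, there is a nondecreasing function $\Gamma$ on $[-\frac12,\frac12]$ with $s\in\partial\varphi(\Gamma(s))$, $|\Gamma|\lesssim\delta$ and*
$$
\sum_{a\in\mathcal A}\int_\Omega\rho_a\,(\zeta-a_1)\big(d-\Gamma(a_1)\big)\,dx\lesssim\delta\eta.\tag{10}
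$$

*Proof.* The number of indices with $a_1\ge\frac58$ and $|a|_\infty\le\frac34$ is at least a constant times $H^{-n}$. By Lemma 3 and Chebyshev's inequality, one of them, say $b$, satisfies
$$
|d_b|+|\zeta_b-b_1|\lesssim\delta,\qquad\kappa_b\lesssim\delta\eta.
$$
As $\eta$ is small, $\zeta_b\ge\frac9{16}$. This proves the first claim.

The even function $\varphi$ thus has a subgradient larger than $\frac12$. So $t\mapsto\varphi(t)-st$ has a minimizer $\Gamma(s)$ for $|s|\le\frac12$, and we may choose $\Gamma$ odd. By monotonicity of $\partial\varphi$, the function $\Gamma$ is nondecreasing and
$$
(\zeta-s)\big(d-\Gamma(s)\big)\ge0\quad\text{a.e.}\tag{11}
$$
For every $a$ and $s$ we have
$$
H^{-n}\int\rho_a(\zeta-s)\big(d-\Gamma(s)\big)=\kappa_a+(\zeta_a-s)\big(d_a-\Gamma(s)\big).\tag{12}
$$
Taking $a=b$ and $s=\frac12$, and using (11), we obtain $\Gamma(\frac12)\le d_b+16\kappa_b\lesssim\delta$. Hence $|\Gamma|\lesssim\delta$.

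Now take $s=a_1=q_a$ in (12) and sum over $\mathcal A$. By Lemma 3 and the Cauchy–Schwarz inequality, the left-hand side of (10) is $O(\delta\eta+\delta^2)=O(\delta\eta)$. ∎

## 6. Lower bounds for the order of convergence

### 6.1. Order of the Exact Penalization

**Theorem 3.** *Let $n\in\{2,3\}$ and $k\in\{1,2\}$, and consider the flow (7). Use the mesh $\mathcal K_h$ if $k=2$, and $\mathcal T_{h,\ell}$ with $\ell\simeq h^{1/2}$ if $k=1$. There are $c,h_0>0$ such that the solution of (EP) satisfies*
$$
\|u-u_h\|\ge c\,h^{k/2}\qquad\text{for all }h=2^{-j}\le h_0\text{ and all }\sigma\ge0 .
$$

*Proof.* In both cases $\eta\simeq h^{k/2}$, so we may assume $\delta\le c_0\eta$. Since $|\zeta|\le\sigma$, Lemma 4 gives $\sigma>\frac12$, and hence $\Gamma=0$. For $a\in\mathcal A$,
$$
(\zeta-a_1)d=\sigma|d|-a_1d\ge\tfrac14|d| .
$$
By (10), $\operatorname{osc}(u_h)\lesssim\delta\eta$. Lemma 2 then yields $\delta\gtrsim h^k/\eta\simeq h^{k/2}$. ∎

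### 6.2. Order of an arbitrary penalization

**Theorem 4.** *Consider the flow (7), with $n\in\{2,3\}$. There are $c,h_0>0$ such that the following bounds hold for all $h=2^{-j}\le h_0$ and every convex even $\varphi:\mathbb R\to\mathbb R$.*

*(a) If $k\in\{1,2\}$ and the mesh is $\mathcal T_{h,\ell}$ with $\ell\simeq h^{1-k/3}$, or if $k=3$, $n=2$ and the mesh is $\mathcal K_h$, then*
$$
\|u-u_h\|\ge c\,h^{2k/3}.
$$

*(b) If $k=2$ and the mesh is $\mathcal K_h$, then*
$$
\|u-u_h\|\ge c\,h^{3/2}.
$$

*Proof.* Suppose that $\delta\le c_0\eta$. For $|s|\le\frac14$ and $0<R\le\frac14$ we claim that, almost everywhere,
$$
|d-\Gamma(s)|\le\Gamma(s+R)-\Gamma(s-R)+\frac1R(\zeta-s)\big(d-\Gamma(s)\big).\tag{13}
$$
The difference of values of $\Gamma$ and the last term are both nonnegative. If $\Gamma(s-R)\le d\le\Gamma(s+R)$, the difference bounds the left-hand side. If $d>\Gamma(s+R)$, then (11) at the level $s+R$ gives $\zeta-s\ge R$, and the last term bounds it. The case $d<\Gamma(s-R)$ is symmetric.

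Since $H\le\sqrt\eta$, we can choose an integer multiple $R$ of $H$ in $[\sqrt\eta,2\sqrt\eta]$. Put $s=a_1$ in (13), integrate against $\rho_a$, and sum over $\mathcal A$. By (10),
$$
\operatorname{osc}(u_h)\le H^n\sum_{a\in\mathcal A}\big[\Gamma(a_1+R)-\Gamma(a_1-R)\big]+C\,\frac{\delta\eta}R .
$$
The sum telescopes along each of the $O(H^{1-n})$ grid lines parallel to $e_1$. On each line at most $4R/H$ values of $\Gamma$ remain, and each is $O(\delta)$. Therefore
$$
\operatorname{osc}(u_h)\lesssim R\delta+\frac{\delta\eta}R\lesssim\delta\sqrt\eta .
$$
Lemma 2 now gives $\delta\gtrsim h^k/\sqrt\eta$. Including the alternative $\delta>c_0\eta$, we have proved
$$
\delta\gtrsim\min\{\eta,\ h^k\eta^{-1/2}\}.
$$
In (a) we have $\eta\simeq h^{2k/3}$, and in (b) we have $\eta=h$. ∎

The flow (7) satisfies the hypotheses of Theorems 1 and 2. Hence the exponents in Theorems 3 and 4 are sharp.

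**Remark 3.** Theorem 4 also covers the norm penalties $\sigma\|\operatorname{div}v\|_{L^s}$ with $1<s<\infty$. If the minimizer has $d\ne0$, it satisfies (4) for $\varphi(t)=c|t|^s$ with a suitable $c\ge0$. If $d=0$, it is the constrained discrete minimizer. That minimizer has a bounded multiplier, so it solves (EP) for a large parameter.

**Remark 4.** The bounds concern the minimizer of (3) for fixed $\beta$. They do not apply to methods that change this problem, such as reduced integration [13], or that combine several solutions, such as extrapolation [7]. For $k\ge4$ in the plane, the constrained discrete solution has the full order $k$ on quasi-uniform meshes without nearly singular vertices [15]. We have not determined the worst-case order of (EP) for planar cubics, which lies between $3/2$ and $2$ by Theorems 1 and 4. We prove no lower bound for $k\ge3$ in three dimensions.

## 7. Appendix

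We prove Lemma 1 by means of two constructions. The first is a box-spline version of the staggered grid.

**Lemma 5.** *Let $C_a=a+(-\frac h2,\frac h2)^n$ for $a\in h\mathbb Z^n$. There is a linear map $\Pi$ from $H^1_{\rm loc}(\mathbb R^n)^n$ to the continuous piecewise quadratic fields on the uniform mesh of $\mathbb R^n$ such that*
$$
\operatorname{div}\Pi Z=\sum_a\Big(h^{-n}\int_{C_a}\operatorname{div}Z\Big)\lambda_a,\qquad\|\nabla\Pi Z\|_{L^2}\lesssim\|\nabla Z\|_{L^2}.
$$
*For smooth $Z$ it satisfies*
$$
|\nabla(Z-\Pi Z)(x)|\lesssim h\max_{|x'-x|_\infty\le3h}|D^2Z(x')|.
$$
*If $Z$ vanishes outside $\Omega_h=(-1+\frac h2,1-\frac h2)^n$, then $\Pi Z$ vanishes outside $\Omega$.*

*Proof.* Let $M_{i,a}(x)=\int_0^1\lambda_a(x-the_i)\,dt$. On a line parallel to $e_i$, the breakpoints of $\lambda_a$ lie at $x_i\in h\mathbb Z$ and $x_i\in x_l+h\mathbb Z$, $l\neq i$. Their order does not change while $x$ stays inside one simplex. So the primitive of $\lambda_a$ in $x_i$ is continuous and piecewise quadratic on the mesh. The same holds for its difference quotient $M_{i,a}$, and $h\,\partial_iM_{i,a}=\lambda_a-\lambda_{a+he_i}$.

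Let $Z_{i,a}$ be the mean of $Z_i$ on the face shared by $C_a$ and $C_{a+he_i}$, and put
$$
\Pi Z=\sum_{i,a}Z_{i,a}M_{i,a}e_i.
$$
The divergence theorem on $C_a$ gives the formula for $\operatorname{div}\Pi Z$. If $Z$ is affine, then
$$
(\Pi Z)_i(x)=\int_0^1Z_i\big(x+(\tfrac12-t)he_i\big)\,dt=Z_i(x).
$$
Since $\Pi$ is local, both estimates follow from the trace inequality, the Bramble–Hilbert lemma and scaling. If $Z$ vanishes outside $\Omega_h$, then $Z_{i,a}\ne0$ only when $a$ and $a+he_i$ are interior vertices. In that case $M_{i,a}$ vanishes outside $\Omega$. ∎

The second construction joins fields given on the separate cubes $Q$ through the refined part of the mesh.

**Lemma 6.** *In the patterned case, let $V_h^0\subset V_h$ be the space of degree $k$ on $\mathcal K_h$. Let $Z\in\mathbf H_0^1$ have constant divergence on each $Q$. For each $Q$, let $W_Q$ be a continuous piecewise polynomial field of degree at most $k$ on $\mathcal K_h|_Q$ with $\operatorname{div}W_Q=\operatorname{div}Z$ in $Q$. Then there is $y\in V_h$ with $\operatorname{div}y=\operatorname{div}Z$ and*
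$$
\|Z-y\|^2\lesssim\sum_Q\|\nabla(Z-W_Q)\|_{L^2(Q)}^2+\min_{v\in V_h^0}\|Z-v\|^2 .
$$

*Proof.* Add a constant to $W_Q$ so that $W_Q-Z$ has mean zero on $Q$. Let $Q'$ be the concentric cube of side $3\ell/4$. Take $\chi_Q\in C_c^\infty(Q)$ equal to $1$ on $Q'$, with $|\nabla\chi_Q|\lesssim1/\ell$. The function
$$
\operatorname{div}\big(\chi_Q(W_Q-Z)\big)=\nabla\chi_Q\cdot(W_Q-Z)
$$
has mean zero and vanishes on $Q'$. By (F1), it is the divergence of some $B_Q\in H_0^1(Q\setminus\overline{Q'})^n$. Set
$$
Y=Z+\sum_Q\big(\chi_Q(W_Q-Z)-B_Q\big).
$$
Then $\operatorname{div}Y=\operatorname{div}Z$, and $Y=W_Q$ on $Q'$. By (F1) and Poincaré's inequality,
$$
\|Y-Z\|^2\lesssim\sum_Q\|\nabla(Z-W_Q)\|^2_{L^2(Q)}.
$$

Let $S$ be the Scott–Zhang projection onto $V^0_h$, and put $U=Y-SY$. By locality, $U=0$ on the cores. By (F2),
$$
\|U\|+h^{-1}\|U\|_{L^2}\lesssim\min_{v\in V_h^0}\|Y-v\|.\tag{14}
$$

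For a split face $F=T\cap T'$, let $b_F$ be the hat function of $\mathcal T_{h,\ell}$ at $x_F$, multiplied by the vector $x_{T'}-x_T$. Its divergence is $2$ on the cone from $x_T$ over $F$, is $-2$ on the cone from $x_{T'}$ over $F$, and vanishes elsewhere. Choose $c_F$ so that $c_Fb_F$ and $U$ have the same flux through $F$. The trace inequality gives
$$
\|c_Fb_F\|\lesssim h^{-1}\|U\|_{L^2(T)}+\|\nabla U\|_{L^2(T)}.
$$

Every face of $\mathcal K_h$ that is not split lies in a closed core or in $\partial\Omega$, and $U$ and all the $b_F$ vanish on it. So $U-\sum c_Fb_F$ has zero flux through every face of $\mathcal K_h$. Its divergence vanishes on the cores. On each remaining simplex $T$, it has mean zero and is piecewise of degree at most $k-1$ on the barycentric split. Let $y_T$ be the field that (F3) provides for this divergence. Then
$$
y=SY+\sum_Fc_Fb_F+\sum_Ty_T\in V_h
$$
satisfies $\operatorname{div}y=\operatorname{div}Y$, and $\|Y-y\|$ is bounded by a constant times the right-hand side of (14). Together with the bound for $\|Y-Z\|$, this proves the lemma. ∎

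*Proof of Lemma 1.* (a) In the uniform case take $w=\Pi u$ if $k=2$. If $k=3$, take $w=(\partial_2\psi_h,-\partial_1\psi_h)$ with $\psi_h$ from (F4).

In the patterned case let $u_Q$ be the Taylor polynomial of $u$ of degree $k$ at the center of $Q$. It is divergence-free. Put $W_Q=u_Q$ if $k=1$, and $W_Q=u_Q+\Pi(u-u_Q)$ if $k=2$. Then $\operatorname{div}W_Q=0$ and $|\nabla(u-W_Q)|\lesssim h^{k-1}\ell$ on $Q$. Lemma 6 with $Z=u$ gives a divergence-free $w\in V_h$ with $\|u-w\|\lesssim\eta+h^k\lesssim\eta$.

(b) If $k\ge2$, use (F1) on $\Omega_h$ to solve $\operatorname{div}Z=\sum c_a\mathbf 1_{C_a}$, and take $y=\Pi Z$. If $k=1$, use (F1) on $\Omega$ to solve $\operatorname{div}Z=\sum c_a\rho_a$. Then apply Lemma 6 with $W_Q=c_ax/n$, where $a$ is the center of $Q$, and bound the minimum there by taking $v=0$. In both cases $\|y\|^2\lesssim H^n\sum c_a^2$. ∎
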